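\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Affine-invariant subspaces of $L_2(\R^n)$ and universal approximation without the Fourier transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small We give a one-page proof that $\{0\}$ and $L_2(\R^n)$ are the only closed affine-invariant subspaces of $L_2(\R^n)$. It needs only orthogonal projections and the density of step functions: an inclusion--exclusion identity for three adjacent intervals forces the projection onto such a subspace to be a multiple of the identity. The universal approximation theorem of Probst and Schneider for nonzero activation functions in $L_2(\R)$ follows. A separate reduction carries both results over to $L_p$ for $1<p<\infty$.\\
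\noindent{\em Key Words:} Affine-invariant subspaces, orthogonal projection, dyadic cubes, neural networks, universal approximation.\\
{\em MSC2020 Math Subject Classifications:} Primary: 41A30, 47A15; Secondary: 46E30, 68T07.}
\end{abstract}

\section{Introduction and main results}

This note concerns a question shared by approximation theory and the theory of neural networks: which functions generate a dense subspace when they are shifted and rescaled? In $L_2$ every nonzero function does. Our purpose is to prove this without any harmonic analysis.

If only shifts are allowed, Wiener's theorem says that $f$ generates $L_2(\R)$ exactly when $\widehat f\neq0$ almost everywhere. Cybenko \cite{cybenko} noticed that theorems of this type give density results for networks with one hidden layer. Probst and Schneider \cite{PS} showed that the condition on $\widehat f$ disappears once the inner weights may vary.

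\begin{thm}[{\bf Universal approximation in $L_2(\R)$}]\label{thm:NN}
For every nonzero $f$ in the real space $L_2(\R)$, the networks
\[
\sum_{i=1}^N\lambda_i f(\alpha_i x-\theta_i),\qquad N\in\mathbb N,\quad \lambda_i,\theta_i\in\R,\quad \alpha_i\in\R\setminus\{0\},
\]
form a dense subspace of $L_2(\R)$.
\end{thm}

This is a consequence of their main result. Call a space $U$ of functions on $\R^n$ \emph{affine-invariant} if $f\circ A\in U$ whenever $f\in U$ and $Ax=Mx+v$ with $\det M\ne0$. The scalars may be real or complex.

\begin{thm}[{\bf Triviality of affine-invariant subspaces}]\label{thm:main}
For every $n\ge1$, the only closed affine-invariant subspaces of $L_2(\R^n)$ are $\{0\}$ and $L_2(\R^n)$.
\end{thm}

It is remarked in \cite{PS} that, by work of Aleksandrov \cite{aleksandrov}, both theorems hold in $L_p(\R)$ for $1<p<\infty$. Section~\ref{sec:Lp} derives this from Theorem~\ref{thm:main}. The rest of the note does not depend on that section.

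The proof of Theorem~\ref{thm:main} in \cite{PS} combines Plancherel's theorem, the classification of translation-invariant subspaces, the Lebesgue density theorem and volume estimates for images of balls under rational matrices. The classification had been applied to general groups of affine maps by Gosselin \cite{gosselin}. In representation theory, Theorem~\ref{thm:main} is known as the irreducibility of the natural representation of the affine group, and Sonoda et al.\ \cite{sonoda} applied it to neural networks in this form.

The shortest earlier proof known to us is the one from wavelet theory, cf.\ \cite{GM,BT}. If $f\in U$ and $g\perp U$, then Plancherel's theorem and the injectivity of the Fourier transform on $L_1$ give $|\widehat f(M\xi)\,\widehat g(\xi)|^2=0$ almost everywhere, for each invertible $M$. Integrating over $M$, with Tonelli's theorem and a change of variables, yields $f=0$ or $g=0$. This is brief, but only after the Fourier theory of $L_1$ and $L_2$ has been built.

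The proof below dispenses with that theory and with integration over the group. It keeps just two tools, the projection theorem and the density of step functions, which both precede Plancherel's theorem in the usual development. What remains is a finite computation with lengths of intervals.

Several ingredients have antecedents. Studying an invariant subspace through its projection is the standard device from Schur's lemma. Malone \cite{malone} uses dyadic step functions to construct and classify operators with prescribed behavior under translations and dilations. The closest argument is in a preprint of Bekes \cite{bekes} on $2$-transitive groups, which credits the discrete case to Chernoff \cite{chernoff}. It has the same plan as ours: show that an operator commuting with the group has vanishing matrix entries between disjoint translates of a set. The argument given there needs infinitely many disjoint translates, any two of which can be mapped onto one fixed pair. For an interval on the line no such family exists, since an affine map taking an interval onto one of its translates is an isometry. Lemma~\ref{lem:intervals} replaces this step.

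The identity in that lemma is also classical. It is the polarization which gives the covariance of a self-similar process with stationary increments, and shows that the increments are orthogonal when the index is $1/2$. It goes back to Kolmogorov \cite{kolmogorov}. The corresponding statement for several parameters is false \cite{MM}, but reflections in a single coordinate supply the missing symmetry. Our contribution is the observation that this identity and these reflections suffice to prove Theorem~\ref{thm:main} in every dimension.

\section{Affine-invariant subspaces of $L_2(\R^n)$}\label{sec:proof}

We write $|E|$ for the Lebesgue measure of $E$ and $\one_E$ for its indicator function. Intervals are bounded and may be empty, and their endpoints are disregarded. The \emph{dyadic cubes of level $k\ge0$} are the sets $2^{-k}(m+[0,1)^n)$ with $m\in\mathbb Z^n$. We use two textbook facts, see e.g.\ \cite{folland}.
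\begin{enumerate}
\item[(a)] If $U$ is a closed subspace of a Hilbert space $H$, then $H=U\oplus U^\perp$. The corresponding projection $P$ is a bounded linear operator with range $U$.
\item[(b)] The dyadic step functions, that is, the finite linear combinations of indicators of dyadic cubes, are dense in $L_2(\R^n)$.
\end{enumerate}

One lemma is needed. In it, a function of an interval is called \emph{additive} if, whenever an interval is cut in two, its value is the sum of the values on the two parts.

\begin{lem}\label{lem:intervals}
Let $\beta(K,L)$ be a scalar function of two intervals which is additive in each argument. Suppose that
\[
\beta(\alpha K+\theta,\alpha L+\theta)=|\alpha|\,\beta(K,L)\qquad\text{for all real }\alpha\ne0\text{ and }\theta .
\]
Then $\beta(I,J)=0$ for any two disjoint intervals $I,J$ of equal length.
\end{lem}

\begin{proof}
Put $q(K):=\beta(K,K)$. Every nonempty interval is an affine image of $[0,1)$, so $q(K)=\gamma|K|$ for a constant $\gamma$. By additivity this holds for $K=\emptyset$ too. A reflection exchanges $I$ and $J$, so $\beta(I,J)=\beta(J,I)$. Let $G$ be the gap between $I$ and $J$, possibly empty. Expanding each $q$ by additivity, we find
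\begin{align*}
2\beta(I,J)=\beta(I,J)+\beta(J,I)
&=q(I\cup G\cup J)-q(I\cup G)-q(G\cup J)+q(G)\\
&=\gamma\,\bigl(|I\cup G\cup J|-|I\cup G|-|G\cup J|+|G|\bigr)=0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be the orthogonal projection onto a closed affine-invariant subspace $U$. For sets $E,F$ of finite measure put
\[
b(E,F):=\ip{P\one_E}{\one_F}.
\]
Let $Ax=Mx+v$ be invertible. The operator $f\mapsto f\circ A^{-1}$ multiplies inner products by $|\det M|$ and maps $U$ onto $U$. It therefore preserves $U^\perp$ and commutes with $P$. As it sends $\one_E$ to $\one_{AE}$, we obtain
\begin{equation}\label{eq:scaling}
b(AE,AF)=|\det M|\,b(E,F).
\end{equation}

Set $c:=b([0,1)^n,[0,1)^n)$. We claim that
\begin{equation}\label{eq:cubes}
\ip{P\one_C}{\one_D}=c\,\ip{\one_C}{\one_D}\qquad\text{for all dyadic cubes $C,D$ of the same level.}
\end{equation}
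For $C=D$ this is \eqref{eq:scaling}, with $A$ mapping $[0,1)^n$ onto $C$. If $C\ne D$, the cubes differ in some coordinate, say the first. Then $C=I\times C'$ and $D=J\times D'$ with disjoint intervals $I,J$ of equal length (for $n=1$, omit $C'$ and $D'$). The function
\[
\beta(K,L):=b(K\times C',\,L\times D')
\]
is additive in each argument. By \eqref{eq:scaling} with $Ax=(\alpha x_1+\theta,x_2,\dots,x_n)$, it satisfies the hypothesis of Lemma~\ref{lem:intervals}. Hence $b(C,D)=\beta(I,J)=0$, which proves \eqref{eq:cubes}.

Any two dyadic step functions $f,g$ can be written with cubes of one common level, so \eqref{eq:cubes} gives $\ip{Pf}{g}=c\ip fg$. By (b) and the continuity of $P$, this holds for all $f,g\in L_2(\R^n)$. Thus $P=c\cdot\mathrm{Id}$. Its range $U$ is $\{0\}$ if $c=0$, and $L_2(\R^n)$ otherwise.
\end{proof}

\section{Consequences for neural networks}\label{sec:NN}

The passage from subspaces to networks is the same as in \cite{PS}.

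\begin{proof}[Proof of Theorem~\ref{thm:NN}]
The networks form an affine-invariant subspace containing $f\neq0$. Composition with an invertible affine map is continuous on $L_2(\R)$, so the closure of this subspace is affine-invariant as well. By Theorem~\ref{thm:main} it equals $L_2(\R)$.
\end{proof}

\begin{rem}
Reflections were used only to obtain $\beta(I,J)=\beta(J,I)$. For $n=1$ and real scalars this already follows from $P=P^*$, so Theorem~\ref{thm:NN} remains true with all $\alpha_i>0$. For complex scalars they are indispensable: the Hardy space of the upper half-plane is a nontrivial closed subspace of $L_2(\R)$ which is preserved by every increasing affine map.
\end{rem}

\section{Extension to $L_p(\R^n)$}\label{sec:Lp}

To reduce the case $1<p<\infty$ to Theorem~\ref{thm:main}, we use the familiar device of averaging over translations and dilations.

\begin{lem}\label{lem:L2}
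For $1<p<\infty$, every closed affine-invariant subspace $U\ne\{0\}$ of $L_p(\R^n)$ contains a nonzero element of $L_2(\R^n)$.
\end{lem}

\begin{proof}
For $h\in U$, the function $h\circ A\in U$ depends continuously on $A$ in the $L_p$ norm. Since $U$ is closed, it contains the integrals of continuous families of such functions over compact boxes of parameters, taken with continuous weights.

Choose $f\in U$ and $\varphi\in C_c^\infty(\R^n)$ with $u:=f*\varphi\neq0$. The function $u$ is smooth. By H\"older's inequality, $u$ and all its derivatives are bounded and tend to $0$ at infinity. By the first paragraph, $U$ contains $h:=\partial_1\cdots\partial_nu=f*\partial_1\cdots\partial_n\varphi$, and then also the continuous functions
\[
F_t(x):=\int_{[1,t]^n}h(a_1x_1,\dots,a_nx_n)\,da,\qquad t>1 .
\]
If $x_i\ne0$, the fundamental theorem of calculus evaluates the integral in $a_i$, removing $\partial_i$ and producing a factor $1/x_i$. Doing this for those $i$ with $|x_i|\ge1$ gives
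\[
|F_t(x)|\le C_t\prod_{i=1}^n(1+|x_i|)^{-1}
\]
with $C_t$ independent of $x$. So $F_t\in L_2(\R^n)$.

Now fix $x$ in the nonempty open set $\{u\ne0\}$ with all $x_i\ne0$. Evaluating all $n$ integrals gives
\[
x_1\cdots x_n\,F_t(x)=\sum_{a\in\{1,t\}^n}(-1)^{\#\{i:\,a_i=1\}}\,u(a_1x_1,\dots,a_nx_n)\ \longrightarrow\ (-1)^nu(x)\ne0
\]
as $t\to\infty$. Hence $F_t\neq0$ for large $t$.
\end{proof}

\begin{thm}[{\bf The case $1<p<\infty$}]
Theorems~\ref{thm:NN} and~\ref{thm:main} hold with $L_p$ in place of $L_2$ for every $1<p<\infty$.
\end{thm}

\begin{proof}
Suppose that $U$ is a closed affine-invariant subspace with $\{0\}\ne U\ne L_p(\R^n)$, and let $p'=p/(p-1)$. The space
\[
V:=\Bigl\{g\in L_{p'}(\R^n):\ \int f\,\overline g=0\ \text{ for all }f\in U\Bigr\}
\]
is closed and affine-invariant, and it is nonzero by the Hahn--Banach theorem. Lemma~\ref{lem:L2} provides nonzero functions $f\in U\cap L_2(\R^n)$ and $g\in V\cap L_2(\R^n)$. The closed span of all $f\circ A$ in $L_2(\R^n)$ is then affine-invariant, contains $f$, and is orthogonal to $g$. This contradicts Theorem~\ref{thm:main}. The statement on networks follows as in Section~\ref{sec:NN}.
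\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{aleksandrov}
A.~B. Aleksandrov.
On translation- and dilation-invariant subspaces of the space $L^p(\R^n)$, $0<p<1$.
{\em J. Math. Sci. (N.Y.)}, 148(6):785--794, 2008.

\bibitem{bekes}
R.~A. Bekes.
Representations of 2-transitive topological groups.
Preprint, arXiv:1702.01351, 2017.

\bibitem{BT}
D.~Bernier and K.~F. Taylor.
Wavelets from square-integrable representations.
{\em SIAM J. Math. Anal.}, 27(2):594--608, 1996.

\bibitem{chernoff}
P.~R. Chernoff.
Irreducible representations of infinite-dimensional transformation groups and Lie algebras~I.
{\em J. Funct. Anal.}, 130:255--282, 1995.

\bibitem{cybenko}
G.~Cybenko.
Approximation by superpositions of a sigmoidal function.
{\em Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{folland}
G.~B. Folland.
{\em Real Analysis: Modern Techniques and Their Applications}.
Wiley, 2nd edition, 1999.

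\bibitem{gosselin}
R.~P. Gosselin.
Closure theorems for affine transformation groups.
{\em Pacific J. Math.}, 54(2), 1974.

\bibitem{GM}
A.~Grossmann and J.~Morlet.
Decomposition of Hardy functions into square integrable wavelets of constant shape.
{\em SIAM J. Math. Anal.}, 15(4):723--736, 1984.

\bibitem{kolmogorov}
A.~N. Kolmogorov.
Wienersche Spiralen und einige andere interessante Kurven im Hilbertschen Raum.
{\em C. R. (Doklady) Acad. Sci. URSS}, 26:115--118, 1940.

\bibitem{MM}
V.~Makogin and Y.~Mishura.
Gaussian self-similar random fields with distinct stationary properties of their rectangular increments.
arXiv:1904.00723, 2019.

\bibitem{malone}
D.~Malone.
$L^2(\R)$ solutions of dilation equations and Fourier-like transforms.
{\em J. Fourier Anal. Appl.}, 8(3):309--317, 2002.

\bibitem{PS}
S.~Probst and C.~Schneider.
Improved universal approximation with neural networks studied via affine-invariant subspaces of $L_2(\R^n)$.
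arXiv:2504.02445, 2025.

\bibitem{sonoda}
S.~Sonoda, H.~Ishi, I.~Ishikawa, and M.~Ikeda.
Joint group invariant functions on data-parameter domain induce universal neural networks.
arXiv:2310.03530, 2023.

\end{thebibliography}
}

\end{document}
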